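# DYNAMICAL TENSOR APPROXIMATION NEAR WELL-CONDITIONED TREE NETWORKS WHOSE TREE IS UNKNOWN AND CHANGES IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for time integration in the Hierarchical Tucker and Tensor Train formats presuppose a fixed dimension tree. We study linear dissipative tensor differential equations, with generators given as sums of Kronecker products, whose solution is close to a tree tensor network at each time of a grid. The tree is unknown and may change arbitrarily from one time to the next. The networks are assumed to have bounded degree, boundedly many modes per node, and injective node tensors of bounded condition number. Their singular values may be arbitrarily small, and their trees need not be identifiable. We construct a randomized method of polynomial arithmetic cost that selects its own trees. Its error is at most the root of the sum of the squared best-approximation errors, plus a prescribed tolerance, provided that this bound, relative to the norm of the solution, is below an inverse polynomial in the order and the mode size. The main tool is a curvature-type estimate for unfoldings that do not belong to the tree. It shows that a tree which suits such a network at one coarse accuracy suits it at every accuracy, with polynomial ranks. As a special case, for pure states, the exponentially small tolerance in the simulation theorem of Jozsa and Linden is replaced by a polynomially small one. The exponent 1/2 in the growth of the error with the number of steps cannot be lowered unless BQP = BPP.

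**Key words.** Low-rank approximation, tensor differential equations, Hierarchical Tucker format, Tensor Train format, adaptive dimension trees, classical simulation of quantum circuits.

**AMS subject classifications.** 15A69, 65F99, 65L05, 65Y20, 68Q12

## 1. Introduction

This paper concerns the data-sparse approximation of a tensor that is given implicitly by

$$\dot A(t)=F(t)A(t),\qquad A(t)\in\mathcal V:=\mathbb C^{n_1\times\cdots\times n_d},\qquad 0\le t\le\bar t, \tag{1.1}$$

or by an iteration such as a quantum circuit. The Hierarchical Tucker (HT) format [9, 12] and the Tensor Train (TT) format [21] make this feasible for large $d$ if the unfoldings of $A(t)$ along some dimension tree have small approximate rank.

Lubich, Rohwedder, Schneider and Vandereycken [19] extended the dynamical low-rank approximation of [15] to these formats and derived quasi-optimality from a curvature estimate. They assume that the nonzero singular values of the best approximation are at least $\rho$ and that the best-approximation error is at most $\rho/(96d)$. Their error constant grows exponentially in $dt/\rho$. They also point out that the choice of the tree and of the order of the modes is a difficult problem, and take both as given.

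For an evolution problem a good choice may not exist. A solution can have small rank at every time and yet require exponential rank on every fixed tree; see Section 6.2. We therefore ask whether a method that is told nothing about the trees can compete with the best tree *at each time*.

We answer this question for a class $\mathcal N$ of tree tensor networks with well-conditioned node tensors (Definition 2.1). The class is a union over all trees of bounded degree and all assignments of boundedly many modes to each node. Let $F$ be dissipative and given as a sum of Kronecker products. On a time grid with step size at most the reciprocal of the sum of their norms, we compute HT tensors $Y_m$, each on its own tree, such that with high probability

$$\|Y_m-A(t_m)\|\le\Big(\sum_{l=1}^m\operatorname{dist}(A(t_l),\mathcal N)^2\Big)^{1/2}+\eta. \tag{1.2}$$

This holds if the right-hand side, relative to the norm of the solution, stays below an inverse polynomial in $d$ and $n=\max n_i$. For fixed parameters of the class, the cost is polynomial in the size of the input, the number of steps and $1/\eta$. There is no assumption on the smallest singular values or on how fast the tree changes.

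Two difficulties have to be overcome.

(i) A new tree must be inferred from the current approximation, which has some error $e$. Couplings weaker than $e$ cannot be distinguished from this error, so the tree can only be expected to fit the solution to an accuracy of order $e$. If each truncation loses that much, the error is multiplied by a constant at every step. This occurs already for products of small blocks with an unknown, changing partition of the modes. The simulation theorem of Jozsa and Linden [14] for such states requires distances that are exponentially small in the number of steps. We resolve the difficulty by Lemma 4.2, which shows that the undetected couplings can be represented *on the wrong tree*, to any accuracy and at polynomial rank.

(ii) Finding an optimal mode order is NP-hard in general [3]. Within our class the tree is in general not determined by the tensor. We do not try to recover it. Instead we derive a graph from Gram matrices of few modes and prove that every small cut of this graph gives an unfolding of small approximate rank.

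Rank-adaptive and robust integrators for tree tensor networks [6, 17], and integrators with quasi-optimal rank bounds [1], work on a fixed tree. The simulation theorem of Vidal [24] likewise uses a fixed mode order. Trees and orders are adapted heuristically in [2, 10, 18]. Cohen [7] recovers the tree of a single exact state under a gap assumption that makes the tree identifiable. We know of no earlier bound like (1.2) for unknown, changing trees.

The result has limitations. The class $\mathcal N$ does not contain all tensors of bounded HT rank (Remarks 1 and 2). The method alternates time steps and truncations instead of integrating the projected differential equation of [19], and its ranks are polynomially larger than those of the networks with which it is compared. The degrees of the polynomials are large, and we make no claim of practical efficiency.

Section 2 introduces the formats and Section 3 proves two properties of the networks. The central part is Section 4, which contains the choice of the tree and the curvature estimate. Section 5 states the approximation results. Section 6 applies them to circuits and discusses their sharpness. Section 7 supplies the implementation and its cost.

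## 2. The HT format and regular tree networks

**2.1. Prerequisites.** Let $d,n\ge2$ and $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$ put $\mathcal V_S=\bigotimes_{i\in S}\mathbb C^{n_i}$, with $\mathcal V_\emptyset=\mathbb C$. Operators on $\mathcal V_S$ are extended by the identity on the other modes, and tensor factors are reordered without comment. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Inequalities between Hermitian matrices refer to the semidefinite order, and a scalar in such an inequality stands for a multiple of the identity.

The unfolding $\mathbf X^{(S)}$ of $X\in\mathcal V$ has the modes in $S$ as row indices. Its Gram matrix and its singular value tails are

$$\mathbf G_S(X)=\mathbf X^{(S)}\mathbf X^{(S)*},\qquad \operatorname{tail}_k(X;S)=\Big(\sum_{i>k}\sigma_i(\mathbf X^{(S)})^2\Big)^{1/2}.$$

Gram matrices of subsets of $S$ are partial traces of $\mathbf G_S$. For unit tensors $X,Y$ we have $\operatorname{tr}\mathbf G_S(X)=1$ and

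$$\|\mathbf G_S(X)-\mathbf G_S(Y)\|_2\le2\|X-Y\|. \tag{2.1}$$

Splitting $\mathbf X^{(S)}$ into its best rank-$k$ approximation and the remainder gives, for all $X,Z\in\mathcal V$,

$$|\langle Z,X\rangle|\le\sqrt k\,\|\mathbf Z^{(S)}\|_2\,\|X\|+\operatorname{tail}_k(X;S)\,\|Z\|. \tag{2.2}$$

**2.2. The HT format.** A *dimension tree* $T$ is a rooted binary tree of subsets of $[d]$. Its root is $[d]$, its leaves are the singletons, and each inner node $\tau$ is the disjoint union of its sons $\tau_1,\tau_2$. The nodes need not be intervals.

An HT tensor is specified by leaf matrices $\mathbf U_{\{i\}}$ and transfer matrices $\mathbf B_\tau$ through

$$\mathbf U_\tau=(\mathbf U_{\tau_1}\otimes\mathbf U_{\tau_2})\mathbf B_\tau,$$

and it is the single column of $\mathbf U_{[d]}$. The largest number of columns of any $\mathbf U_\tau$ is called the rank of the representation. Entries, slices and norms can be computed at polynomial cost. So can sums and inner products of tensors on the same tree [9, 12].

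**2.3. Regular networks.** Fix integers $p\ge1$, $b\ge2$ and a number $\kappa\ge1$. These parameters are known to the algorithms. We abbreviate

$$r=n^p,\qquad K=\kappa^4.$$

**DEFINITION 2.1.** *A tensor $X$ belongs to $\mathcal N=\mathcal N(p,b,\kappa)$, and is called a regular network, if it can be constructed as follows.*

*(i) Choose a tree $H$ of maximal degree at most $b$, and a partition of $[d]$ into nonempty blocks $\beta_v$ of at most $p$ modes, indexed by the vertices $v$ of $H$.*

*(ii) For each edge $e=uv$ choose finite-dimensional Hilbert spaces $W_{u,e},W_{v,e}$ and a unit vector $\varphi_e\in W_{u,e}\otimes W_{v,e}$.*

*(iii) For each vertex $v$ choose an injective linear map $\mathbf M_v:\bigotimes_{e\ni v}W_{v,e}\to\mathcal V_{\beta_v}$ with $\|\mathbf M_v\|_2\|\mathbf M_v^+\|_2\le\kappa$. Then set*

$$X=\Big(\bigotimes_v\mathbf M_v\Big)\bigotimes_e\varphi_e.$$

Injectivity implies $\dim W_{v,e}\le r$. For a set $U$ of vertices we write $\beta(U)$ for the union of its blocks and $\partial U$ for the number of edges leaving it.

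No condition is imposed on the singular values of the $\varphi_e$. Within the class, a bond can therefore fade out continuously, and a new bond can then grow elsewhere.

**REMARK 1.** The class contains the following tensors, with the modes in any order.

(a) Nonzero tensor products of arbitrary factors of at most $p$ modes, with $\kappa=1$. These are the $p$-blocked states of [14].

(b) TT tensors whose cores, merged in groups of at most $p$, define injective maps from the two bond indices to the mode indices, with condition number at most $\kappa$. For a translation-invariant injective matrix product state [8], $p$ and $\kappa$ do not depend on $d$.

(c) Rank-one tensors to which two staggered layers of unitaries on intervals of length $p$ have been applied, with $b=2$ and $\kappa=1$. Such layers approximate the evolution under a bounded nearest-neighbour Hamiltonian on a chain over a bounded time [11, 20].

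On the other hand, Lemma 3.1 below excludes $e_1^{\otimes d}+e_2^{\otimes d}$ for large $d$. Since every vertex must carry a mode, we also do not cover general HT tensors on balanced trees.

## 3. Local properties of regular networks

In this section $X\in\mathcal N$ is a unit tensor with tree $H$, and $\mathbf G_S=\mathbf G_S(X)$.

**3.1. Decoupling at a vertex.** Two sets of modes are *separated* by a vertex $v$ if both avoid $\beta_v$ and no component of $H-v$ carries modes of both.

**LEMMA 3.1.** *If $I_1$ and $I_2$ are separated by a vertex, then*

$$K^{-1}\,\mathbf G_{I_1}\otimes\mathbf G_{I_2}\le\mathbf G_{I_1\cup I_2}\le K\,\mathbf G_{I_1}\otimes\mathbf G_{I_2}. \tag{3.1}$$

*In particular, operators $D_1$ on $\mathcal V_{I_1}$ and $D_2$ on $\mathcal V_{I_2}$ satisfy*

$$\|D_1D_2X\|^2\le K\,\|D_1X\|^2\|D_2X\|^2. \tag{3.2}$$

*Proof.* Let $v$ be the separating vertex. Partial traces preserve (3.1), so we may assume that $I_1$ and $I_2$ together contain all modes outside $\beta_v$. Contracting the two groups of branches gives $X=\mathbf M(\xi_1\otimes\xi_2)$. Here $\xi_l\in\mathcal V_{I_l}\otimes W_l$ are unit vectors, and $\mathbf M$ is a multiple of $\mathbf M_v$ acting on $W_1\otimes W_2$.

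Choose $c>0$ with $c\le\mathbf M^*\mathbf M\le c\kappa^2$. Since $\|X\|=1$, we have $\kappa^{-2}\le c\le1$. Let $\mathbf g_l$ be the Gram matrix of $\xi_l$ on $I_l$. Testing with positive semidefinite operators on $\mathcal V_{I_1\cup I_2}$, and then taking partial traces, yields

$$c\,\mathbf g_1\otimes\mathbf g_2\le\mathbf G_{I_1\cup I_2}\le c\kappa^2\,\mathbf g_1\otimes\mathbf g_2,\qquad c\,\mathbf g_l\le\mathbf G_{I_l}\le c\kappa^2\,\mathbf g_l.$$

These bounds imply (3.1). Testing (3.1) with $D_1^*D_1\otimes D_2^*D_2$ gives (3.2). $\square$

**3.2. From local to global constraints.** For a connected vertex set $U$, let $\mathcal R_U\subseteq\mathcal V_{\beta(U)}$ consist of all tensors

$$\Big(\bigotimes_{v\in U}\mathbf M_v\Big)\Big(\psi\otimes\bigotimes_{e\subseteq U}\varphi_e\Big),$$

where $\psi$ ranges over the product of the spaces $W_{v,e}$ with $v\in U$ and $e$ leaving $U$. Let $P_U$ be the orthogonal projector onto $\mathcal R_U$, and let $Q_U=1-P_U$. Then

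$$Q_UX=0,\qquad\dim\mathcal R_U\le r^{\partial U}. \tag{3.3}$$

The next lemma is a quantitative form, on trees, of the intersection property of injective matrix product states [8]. Put $a=2b\ln(4\kappa^2)$.

**LEMMA 3.2.** *Let $Z\in\mathcal V\otimes\mathcal V$, with all operators acting on the first factor, and let $U$ be connected. If $\|Q_{U'}Z\|\le\gamma$ for all connected $U'\subseteq U$ with one or two vertices, then $\|Q_UZ\|\le|U|^a\gamma$.*

*Proof.* We use induction on $m=|U|$, the case $m=1$ being assumed. For $m\ge2$, remove the edge $e=uv$ between a centroid of $U$ and its largest branch. The two parts $U_1,U_2$ each have at most $(1-\frac1{2b})m$ vertices. Define

$$\Theta=(\mathbf M_u\otimes\mathbf M_v)\,(\varphi_e\varphi_e^*)\,(\mathbf M_u\otimes\mathbf M_v)^+.$$

This operator has norm at most $\kappa^2$, is the identity on $\mathcal R_{\{u,v\}}$, and maps $\mathcal R_{U_1}\otimes\mathcal R_{U_2}$ into $\mathcal R_U$. Hence

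$$\begin{aligned}\|Q_UZ\|&\le\|Z-\Theta P_{U_1}P_{U_2}Z\|\\&\le(1+\kappa^2)\|Q_{\{u,v\}}Z\|+\kappa^2\big(\|Q_{U_1}Z\|+\|Q_{U_2}Z\|\big)\\&\le2\kappa^2\gamma+2\kappa^2\exp(-a/(2b))\,m^a\gamma.\end{aligned}$$

The second term equals $m^a\gamma/2$. The first is no larger, because $m^a\ge2^a\ge4\kappa^2$. $\square$

## 4. Choice of the tree and curvature

We first compute from a unit tensor $Y$ a tree that suits all nearby regular networks at a coarse accuracy. We then show that this accuracy improves by itself.

**4.1. A tree from small Gram matrices.** Fix $0<\delta<1$. Let $I',I''$ be disjoint sets of modes with union $I$, where $1\le s:=|I|\le2p$. Put $a_s=K^{3(s-1)}$. We call the pair $(I',I'')$ *free* if

$$\mathbf G_{I'}(Y)\otimes\mathbf G_{I''}(Y)\le a_s\big(\mathbf G_I(Y)+18(s-1)\delta\big). \tag{4.1}$$

A pair with an empty member is always free. A pair is *critical* if it is not free, but every pair obtained from it by deleting some, but not all, of its modes is free.

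Let $\Gamma$ be the graph on $[d]$ that joins two modes whenever both lie in the union of a critical pair. Exhaustive local tests of a related kind are used to reconstruct Markov random fields [4].

The *width* of a dimension tree is the largest number of edges of $\Gamma$ that leave one of its nodes. Put

$$w=(p\,b^{2p})^2\quad\text{if }b\ge3,\qquad w=16p^4\quad\text{if }b=2.$$

We let $T(Y)$ be a tree of width at most $w$ if one exists, and an arbitrary tree otherwise. Its computation is described in Section 7.1.

**PROPOSITION 4.1.** *Let $X\in\mathcal N$ and $Y$ be unit tensors with $\|X-Y\|\le\delta$. Then $T(Y)$ has width at most $w$, and with $k_0=r^{2w(b+1)}$,*

$$\operatorname{tail}_{k_0}(X;\tau)\le6\sqrt p\,\kappa^{12p}\,r\,d^a\sqrt\delta\qquad\text{for all }\tau\in T(Y).$$

*Proof.* Gram matrices without an argument refer to $X$. By (2.1), an inequality of the form (4.1) can be transferred from $Y$ to $X$, or back, by adding $6\delta$ inside the parentheses.

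(a) We claim that the vertices of $H$ whose blocks meet a critical pair $(I',I'')$ form a connected set. Otherwise $I$ is the union of two nonempty sets $I_1,I_2$, of sizes $s_1,s_2$, that are separated by a vertex. The restrictions of the pair to $I_1$ and $I_2$ are free, so

$$\mathbf L_l:=\mathbf G_{I'\cap I_l}\otimes\mathbf G_{I''\cap I_l}\le a_{s_l}\big(\mathbf G_{I_l}+(18s_l-12)\delta\big),\qquad l=1,2.$$

We apply these two bounds successively, using $\mathbf L_2\le1$ and $\mathbf G_{I_1}\le1$, and obtain

$$\mathbf L_1\otimes\mathbf L_2\le a_{s_1}a_{s_2}\big(\mathbf G_{I_1}\otimes\mathbf G_{I_2}+(18s-24)\delta\big).$$

Since $K^3a_{s_1}a_{s_2}=a_s$, three applications of (3.1) give

$$\mathbf G_{I'}\otimes\mathbf G_{I''}\le K^2\,\mathbf L_1\otimes\mathbf L_2\le a_s\big(\mathbf G_I+(18s-24)\delta\big).$$

Transferring this back to $Y$ shows that the pair is free, a contradiction.

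(b) By (a), the ends of an edge of $\Gamma$ lie in blocks at distance at most $2p-1$ in $H$. Root $H$ and build a dimension tree from the leaves upward. At each vertex $v$, merge the modes of $\beta_v$ and the subtrees of the sons of $v$ in any order.

Every node formed at $v$, including the singletons of $\beta_v$, consists of modes of $\beta_v$ and whole components of $H-v$. An edge of $\Gamma$ leaving it therefore has both ends in blocks within distance $2p-1$ of $v$. These blocks contain at most $\sqrt w$ modes. Thus a tree of width at most $w$ exists.

(c) Let $S$ be any set of modes that is left by at most $w$ edges of $\Gamma$. Mark the vertices of $H$ whose blocks contain an end of one of these edges. At most $2w$ vertices are marked.

Let $U'$ be an unmarked vertex or a pair of adjacent unmarked vertices, and let $I=\beta(U')$. The pair $(I\cap S,I\setminus S)$ is free. Otherwise it would contain a critical pair, and this would give an edge of $\Gamma$ inside $I$ that leaves $S$. Consequently

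$$\mathbf G_{I\cap S}\otimes\mathbf G_{I\setminus S}\le K^{6p}(\mathbf G_I+36p\delta). \tag{4.2}$$

Define $Z\in\mathcal V\otimes\mathcal V$ by $Z(x,y)=X(x_S,y_{S^c})\,X(y_S,x_{S^c})$. Its Gram matrix on the first factor is $\mathbf G_S\otimes\mathbf G_{S^c}$. By (3.3) we have $\operatorname{tr}(Q_{U'}\mathbf G_I)=0$, and $\dim\mathcal V_I\le r^2$. Hence (4.2) gives

$$\|Q_{U'}Z\|^2\le36pK^{6p}r^2\delta=:\gamma^2.$$

(d) Let $U_1,U_2,\dots$ be the components of $H$ after removal of the marked vertices, and let $P=\prod_iP_{U_i}$. By (3.3), the rank of $P$ on $\mathcal V$ is at most $r^{2w}r^{2wb}=k_0$. Lemma 3.2 yields

$$\|(1-P)Z\|\le\sum_i|U_i|^a\gamma\le d^a\gamma.$$

The $k_0$ largest eigenvalues of $\mathbf G_S\otimes\mathbf G_{S^c}$ therefore sum to at least $1-d^{2a}\gamma^2$. They involve at most $k_0$ eigenvalues of $\mathbf G_S$, and $\operatorname{tr}\mathbf G_{S^c}=1$. So the $k_0$ largest eigenvalues of $\mathbf G_S$ have at least the same sum. This proves $\operatorname{tail}_{k_0}(X;S)\le d^a\gamma$, which is the assertion for $S=\tau$. $\square$

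**4.2. A curvature bound for arbitrary unfoldings.** The accuracy in Proposition 4.1 is worse than the error $\delta$ of the data, so the proposition cannot be iterated as it stands. The curvature estimate of [19, Lemma 4.5] turns a distance $\Delta$ between two tensors on the same tree into a remainder of order $\Delta^2$ outside a tangent space. The following lemma achieves a gain of this type, to any order, for a set $S$ that has no relation to the tree of $X$.

**LEMMA 4.2.** *Let $X\in\mathcal N$ be a unit tensor and let $S\subseteq[d]$ be arbitrary. Suppose that $\operatorname{tail}_k(X;S)\le\Delta$ for some $k\ge1$ and $0<\Delta\le1$. Then, for every integer $j\ge1$,*

$$\operatorname{tail}_{R^j}(X;S)\le\big(3\kappa^2\sqrt d\,\Delta\big)^j\qquad\text{with}\quad R=d\,(k\Delta^{-4})^b\,r^{5b+5}.$$

The idea is to compress the modes in $S$ along the unknown tree $H$, and to start afresh wherever the compression fails. One failure has small weight because $X$ is close to rank $k$ across $S$. The weights of several failures multiply because of (3.2). This resembles the stopping-time proof of the John–Nirenberg inequality.

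*Proof.* We may assume $3\kappa^2\sqrt d\,\Delta<1$.

(a) Root $H$. A connected vertex set $U$ has a unique top vertex $v$. Let $U_c$ denote the components of $U-v$, and put

$$S_U=S\cap\beta(U-v),\qquad\lambda_U=\Delta^2k^{-1/2}r^{-\partial U-1}.$$

We define orthogonal projectors on $\mathcal V_{S_U}$ by recursion on $|U|$. Let $\widetilde\Pi_U=\prod_c\Pi_{U_c}$, where the factors act on disjoint modes and an empty product is the identity. Let $\Pi_U$ be the spectral projector of $\widetilde\Pi_U\mathbf G_{S_U}(X)\widetilde\Pi_U$ for the eigenvalues greater than $\lambda_U^2$. Then $\Pi_U\le\widetilde\Pi_U$, and $D_U=\widetilde\Pi_U-\Pi_U$ is an orthogonal projector. By construction,

$$\operatorname{rank}\Pi_U\le\lambda_U^{-2}\ \text{ on }\mathcal V_{S_U},\qquad\|(D_UX)^{(S_U)}\|_2\le\lambda_U. \tag{4.3}$$

(b) We show that

$$\|D_UX\|\le2\Delta\qquad\text{for every connected }U. \tag{4.4}$$

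Let $Z=D_UX$. By (3.3), $Z=\sum_iu_i\otimes z_i$ with at most $r^{\partial U}$ terms, where $u_i\in\mathcal V_{\beta(U)}$ and the $z_i$ are orthonormal. Each $u_i$ is the contraction of $Z$ with a unit vector, so $\|u_i^{(S_U)}\|_2\le\lambda_U$ by (4.3).

Moving the modes of $S\cap\beta_v$ from the columns to the rows increases a spectral norm by at most $\sqrt r$. All unfoldings of $z_i$ have spectral norm at most one. Therefore

$$\|\mathbf Z^{(S)}\|_2\le r^{\partial U+1}\lambda_U=\Delta^2k^{-1/2}.$$

Now (2.2) gives $\|Z\|^2=\langle Z,X\rangle\le\Delta^2+\Delta\|Z\|$, which implies (4.4).

(c) For a set $\omega$ of vertices, delete the edge from each non-root vertex of $\omega$ to its father. This divides $H$ into at most $|\omega|+1$ connected clusters. Let $E_\omega$ be the product, over the clusters $U$, of $D_U$ if the top of $U$ belongs to $\omega$, and of $\Pi_U$ otherwise. The factors act on disjoint modes, so $E_\omega$ is an orthogonal projector on $\mathcal V_S$. We claim that

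$$\sum_\omega E_\omega=1. \tag{4.5}$$

Fix the part of $\omega$ below the root, and add the two terms in which the root does or does not belong to $\omega$. For the root cluster $U$ we have $D_U+\Pi_U=\prod_c\Pi_{U_c}$. The sum of the two terms is thus the product of the corresponding projectors for the subtrees at the sons of the root. Induction over subtrees proves (4.5). In particular, the $E_\omega$ are mutually orthogonal.

(d) Write $U(v)$ for the cluster with top $v$. Then $\|E_\omega X\|\le\|\prod_{v\in\omega}D_{U(v)}X\|$. Choose $v\in\omega$ with no other element of $\omega$ below it. The factor $D_{U(v)}$ acts on blocks strictly below $v$, and all other factors act outside the subtree at $v$. So (3.2) applies. Repeating this argument for the remaining factors and using (4.4), we obtain

$$\|E_\omega X\|^2\le(4K\Delta^2)^{|\omega|}.$$

There are at most $d^i$ sets $\omega$ of size $i$, and $4Kd\Delta^2<\frac12$. For the projector $E=\sum_{|\omega|<j}E_\omega$ it follows that

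$$\|(1-E)X\|^2\le\sum_{i\ge j}(4Kd\Delta^2)^i\le(8Kd\Delta^2)^j. \tag{4.6}$$

(e) It remains to bound the rank of $E$ on $\mathcal V_S$. Both $D_U$ and $\Pi_U$ are bounded by $\widetilde\Pi_U$. There are at most $b$ components $U_c$, and $\sum_c\partial U_c\le b+\partial U$. By (4.3), the rank of $\widetilde\Pi_U$ on $\mathcal V_{S\cap\beta(U)}$ is at most

$$r\prod_c\big(r\lambda_{U_c}^{-2}\big)\le(k\Delta^{-4})^b\,r^{5b+1+2\partial U}.$$

If $|\omega|<j$, there are at most $j$ clusters, and their numbers $\partial U$ sum to at most $2j$. Hence $\operatorname{rank}E_\omega\le((k\Delta^{-4})^br^{5b+5})^j$. There are at most $d^j$ such sets $\omega$, so $\operatorname{rank}E\le R^j$. Together with (4.6), this proves the lemma. $\square$

**THEOREM 4.3.** *There are constants $C_0,C_1\ge1$, depending only on $b$ and $\kappa$, such that the following holds with*

$$\delta=(dr)^{-C_0}. \tag{4.7}$$

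*Let $Y$ be a unit tensor. For every unit tensor $X\in\mathcal N$ with $\|X-Y\|\le\delta$ and every $0<\eta<1$,*

$$\operatorname{tail}_k(X;\tau)\le\eta\qquad\text{for all }\tau\in T(Y)\text{ and }k\ge(dr/\eta)^{C_1w}.$$

*Proof.* Put $\Delta=(3\kappa^2\sqrt d\cdot dr)^{-1}$. Since $r\ge2^p$, the bound in Proposition 4.1 is at most $\Delta$ if $C_0$ is large enough in terms of $b$ and $\kappa$. Lemma 4.2 with $k=k_0$ gives $\operatorname{tail}_{R^j}(X;\tau)\le(dr)^{-j}$, where $R\le(dr)^{C_1w}$. Choose the least $j$ with $(dr)^{-j}\le\eta$. Then $(dr)^j\le dr/\eta$. $\square$

Neither $T(Y)$ nor $\delta$ depends on $\eta$. One tree thus serves all regular networks in a fixed ball, whatever their own trees are, at accuracies far below the radius of the ball. From now on $\delta$ is given by (4.7).

## 5. Approximation properties

The degrees of all polynomial cost bounds below depend only on $p,b,\kappa$. The computational model is specified in Section 7.

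**5.1. Truncation with a change of tree.** We use leaves-to-root truncation [9] with a small threshold. It is known from iterative hard thresholding [13] that, with extra rank, the discarded part is almost orthogonal to every comparison object of low rank. Related compression bounds for tensor trains and trees appear in [5]. Theorem 4.3 lets us apply this principle to comparison tensors on other, unknown trees.

**THEOREM 5.1.** *There is a randomized algorithm that takes a nonzero HT tensor $Y$ on any tree and numbers $\eta,\alpha\in(0,1)$, and returns an HT tensor $Y'$ on a tree of its own choice. The rank of $Y'$ is bounded by a polynomial in $d,n,1/\eta$, independently of the rank of $Y$. The cost is polynomial in $d,n,1/\eta,1/\alpha$ and the rank of $Y$. With probability at least $1-\alpha$,*

$$\|Y'-A\|\le\big(\|Y-A\|^2+\|A-X\|^2\big)^{1/2}+\eta\|Y\| \tag{5.1}$$

*holds simultaneously for all $A\in\mathcal V$ and all $X\in\mathcal N$ with $\|X-Y\|\le\frac12\delta\|Y\|$.*

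For $A=Y$, this says that $Y'$ approximates $Y$ as well as any nearby regular network does, up to the tolerance. For $A=X$, it says that the truncation does not increase the distance to any such network beyond the tolerance.

*Proof.* Scale so that $\|Y\|=1$. Then $\|X\|\le2$ and $\|Y-X/\|X\|\|\le\delta$. Put

$$T=T(Y),\qquad\eta_1=\frac{\eta^2}{96d},\qquad k=\lceil(dr/\eta_1)^{C_1w}\rceil,\qquad\lambda=\frac{\eta_1}{\sqrt k}.$$

By Theorem 4.3, $\operatorname{tail}_k(X;\tau)\le2\eta_1$ for all $\tau\in T$.

We construct orthonormal frames on $T$, treating sons before fathers. Let $\widetilde{\mathbf U}_\tau$ be the identity at a leaf and $\mathbf U_{\tau_1}\otimes\mathbf U_{\tau_2}$ at an inner node. At each node other than the root, compute a Hermitian matrix $\widehat{\mathbf G}_\tau$ with

$$\big\|\widehat{\mathbf G}_\tau-\widetilde{\mathbf U}_\tau^*\mathbf G_\tau(Y)\widetilde{\mathbf U}_\tau\big\|_2\le\lambda^2. \tag{5.2}$$

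Let $\mathbf B_\tau$ consist of its orthonormal eigenvectors for eigenvalues greater than $2\lambda^2$, and put $\mathbf U_\tau=\widetilde{\mathbf U}_\tau\mathbf B_\tau$. The exact matrix in (5.2) has trace at most one, so at most $\lambda^{-2}$ vectors are kept.

At the root, compute the coefficient vector $\widetilde{\mathbf U}_{[d]}^*Y$ with error at most $\eta/2$. This defines $Y'$, and $\|Y'-PY\|\le\eta/2$ for $P=\widetilde{\mathbf U}_{[d]}\widetilde{\mathbf U}_{[d]}^*$. Section 7.2 shows how to meet all these accuracies with probability at least $1-\alpha$. If more than $\lambda^{-2}$ vectors would be kept at some node, an estimate has failed, and the algorithm returns zero.

The projectors $\mathbf U_\tau\mathbf U_\tau^*$ of the non-root nodes commute, and their product is $P$. Telescoping this product in the order of construction writes $Z=(1-P)Y$ as a sum of $2d-2$ terms

$$Z_\tau=\big(\widetilde{\mathbf U}_\tau\widetilde{\mathbf U}_\tau^*-\mathbf U_\tau\mathbf U_\tau^*\big)L_\tau Y,$$

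where $L_\tau$ is an orthogonal projector on modes outside $\tau$. We have $\|Z_\tau\|\le1$, and (5.2) implies $\|\mathbf Z_\tau^{(\tau)}\|_2\le\sqrt3\,\lambda$. By (2.2),

$$|\langle Z,X\rangle|\le2d\,\big(2\sqrt{3k}\,\lambda+2\eta_1\big)\le\eta^2/8.$$

Since $\langle Z,Y\rangle=\|Z\|^2$, it follows that

$$\begin{aligned}\|PY-A\|^2&=\|Y-A\|^2-\|Z\|^2+2\operatorname{Re}\langle Z,A\rangle\\&\le\|Y-A\|^2-\|Z\|^2+2\|Z\|\,\|A-X\|+\eta^2/4\\&\le\|Y-A\|^2+\|A-X\|^2+\eta^2/4.\end{aligned}$$

Taking square roots and adding the error at the root gives (5.1). $\square$

**5.2. Error propagation.** Consider an iteration

$$A_m=\Phi_m(A_{m-1}),\qquad\|A_m\|\le1,\qquad m=1,\dots,N,$$

where the maps $\Phi_m$, not necessarily linear, have Lipschitz constant at most $\Lambda\le1$. Let $Y_0=A_0$ be given in HT format. Step $m$ of the method has two parts.

1. Compute an HT tensor $Z_m$ with $\|Z_m-\Phi_m(Y_{m-1})\|\le\eta/(2N)$.
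2. Obtain $Y_m$ from $Z_m$ by Theorem 5.1, with tolerance $\eta/(4N)$ and failure probability $\alpha/N$.

**THEOREM 5.2.** *Let $X_1,\dots,X_N\in\mathcal N$ be arbitrary, and put*

$$\varepsilon_m=\|A_m-X_m\|,\qquad\mathcal E_m=\Big(\sum_{l=1}^m\Lambda^{2(m-l)}\varepsilon_l^2\Big)^{1/2}.$$

*Assume that $\mathcal E_m+\eta\le\frac18\delta\|A_m\|$ for $m=1,\dots,N$. Then, with probability at least $1-\alpha$,*

$$\|Y_m-A_m\|\le\mathcal E_m+\eta\qquad\text{for }m=1,\dots,N.$$

*The ranks of the $Y_m$ are bounded by a polynomial in $d,n,N,1/\eta$.*

*Proof.* With probability at least $1-\alpha$, all truncations succeed. On this event we prove $\|Y_m-A_m\|\le\mathcal E_m+m\eta/N$ by induction, with $\mathcal E_0=0$. The induction hypothesis gives

$$\|Z_m-A_m\|\le\Lambda\mathcal E_{m-1}+(m-\tfrac12)\eta/N\le\mathcal E_m+\eta.$$

Hence $\frac12\|A_m\|\le\|Z_m\|\le2$. Since $\varepsilon_m\le\mathcal E_m$, we also have

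$$\|Z_m-X_m\|\le2(\mathcal E_m+\eta)\le\tfrac12\delta\|Z_m\|.$$

Thus (5.1) applies with $A=A_m$ and $X=X_m$. The triangle inequality in $\mathbb R^2$ yields

$$\|Y_m-A_m\|\le\big(\Lambda^2\mathcal E_{m-1}^2+\varepsilon_m^2\big)^{1/2}+(m-\tfrac12)\frac\eta N+\frac\eta{2N}=\mathcal E_m+\frac{m\eta}N.$$

The rank bound is that of Theorem 5.1. $\square$

For $\Lambda<1$ and $\varepsilon_m\le\varepsilon$, the bound is at most $\varepsilon(1-\Lambda^2)^{-1/2}+\eta$, uniformly in time.

We turn to (1.1). Assume that

$$F(t)=\sum_{j=1}^\nu f_j(t)\,O_j,\qquad\sum_j|f_j(t)|\le L,\qquad\operatorname{Re}\langle F(t)Y,Y\rangle\le0\ \text{ for all }Y, \tag{5.3}$$

where the $f_j$ are piecewise continuous and each $O_j$ is a given Kronecker product of $d$ matrices with $\|O_j\|_2\le1$. This includes Schrödinger equations with interactions between arbitrary modes. The representation does not refer to any tree.

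**THEOREM 5.3.** *Let $A(t)$ solve (1.1) under the assumptions (5.3), with a unit initial value given in HT format. Let $N\ge\max(1,L\bar t)$ and $t_m=m\bar t/N$. There is a randomized method that computes HT tensors $Y_1,\dots,Y_N$, at expected cost polynomial in $d,n,\nu,N,1/\eta,1/\alpha$ and the initial rank, with the following property. If there exist $X_m\in\mathcal N$ such that $\varepsilon_m=\|A(t_m)-X_m\|$ satisfy*

$$\Big(\sum_{m=1}^N\varepsilon_m^2\Big)^{1/2}+\eta\le\tfrac18\,(dn^p)^{-C_0}\,\|A(\bar t)\|,$$

*then, with probability at least $1-2\alpha$,*

$$\|Y_m-A(t_m)\|\le\Big(\sum_{l=1}^m\varepsilon_l^2\Big)^{1/2}+\eta\qquad\text{for }m=1,\dots,N.$$

*Proof.* The propagators $\Phi_m$ from $t_{m-1}$ to $t_m$ are nonexpansive, and $\|A(t)\|$ is nonincreasing. Section 7.3 carries out the first part of each step at polynomial expected cost, with failure probability at most $\alpha/N$ when $\|Y_{m-1}\|\le2$. This norm bound holds along the induction in the proof of Theorem 5.2, which now applies with $\Lambda=1$. $\square$

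If the solution stays within $\varepsilon$ of regular networks and $N=\max(1,\lceil L\bar t\rceil)$, the bound is at most $\varepsilon\sqrt{1+L\bar t}+\eta$, subject to the smallness condition. Nothing is assumed about the solution between the grid points.

## 6. Use for circuits, and sharpness

**6.1. Circuits that stay near regular networks.** By a *circuit* we mean a sequence $A_m=\Phi_mA_{m-1}$, $m=1,\dots,N$, where $A_0$ is a unit tensor of rank one and each $\Phi_m$ is a unitary acting on at most three modes, in arbitrary positions.

**COROLLARY 6.1.** *Suppose that each state of a circuit is within a known distance $\varepsilon>0$ of a regular network, and that $\varepsilon\sqrt N\le\frac1{16}(dn^p)^{-C_0}$. Then, with probability at least $1-\alpha$, an HT tensor within $2\varepsilon\sqrt N$ of $A_N$ can be computed at a cost polynomial in $d,n,N,1/\varepsilon,1/\alpha$.*

*Proof.* Each gate is a sum of at most $n^6$ Kronecker products, so it can be applied exactly on any tree. Use Theorem 5.2 with $\eta=\varepsilon\sqrt N$. $\square$

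The output distribution can then be sampled from this tensor as in Section 7.2. By Remark 1(a), the corollary covers circuits near $p$-blocked pure states with unknown, changing partitions. It requires $\varepsilon\le N^{-1/2}/\operatorname{poly}(d,n)$, whereas the robust simulation theorem in [14] requires $\varepsilon$ to be exponentially small in $N$. We do not treat mixed states.

**6.2. No fixed tree suffices.** Take a family of bipartite cubic edge expanders on $d$ vertices, and split the edges of each into three perfect matchings. Let $n_i=2$. Consider the circuit that creates maximally entangled pairs along the first matching, undoes them, and then does the same for the other two matchings. All its states are 2-blocked, so Corollary 6.1 applies.

Every dimension tree has a node $\tau$ with $d/3\le|\tau|\le2d/3$. By expansion, one of the matchings has at least $cd$ edges leaving $\tau$, with $c>0$ independent of $d$. At the corresponding time, the $\tau$-unfolding has at least $2^{cd}$ equal nonzero singular values. Every fixed tree therefore requires exponential rank, even for accuracy $1/2$.

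**6.3. The square-root growth.** The next result adapts the idea of Van den Nest [23] of running a computation on a component of small amplitude.

**PROPOSITION 6.2.** *Fix $c>0$ and $0<\xi\le\frac12$. Consider circuits with $n\le5$ whose states all lie within $\varepsilon$ of rank-one tensors, where $\varepsilon\sqrt N\le d^{-c}$. Suppose that a randomized algorithm of bit complexity polynomial in $d,N,1/\varepsilon$ computes, with probability at least $2/3$, an HT tensor within $d^cN^{1/2-\xi}\varepsilon$ of $A_N$. Then $\mathrm{BQP}=\mathrm{BPP}$.*

*Proof.* Take a language in BQP and an input of length $\ell$, with answer $s\in\{0,1\}$. There is a circuit $V$ of $g=\operatorname{poly}(\ell)$ two-qubit gates such that the first qubit of $V|0\rangle$ equals $s$ except with probability $4^{-\ell}$. Add a mode with orthonormal basis $o,y_0,y_1,z_0,z_1$, and put $\theta=\varepsilon/2$. Starting from $o\otimes|0\rangle$, perform rounds $l=1,\dots,M$ as follows.

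1. Rotate in the plane of $o,y_0$ so that $\sqrt{1-(l-1)\theta^2}\,o$ becomes $\sqrt{1-l\theta^2}\,o+\theta y_0$.
2. Controlled on the span of $y_0,y_1$, apply $V$, exchange $y_0$ and $y_1$ if the first qubit is 1, and apply $V^{-1}$.
3. For both $i=0,1$, rotate $y_i+\sqrt{l-1}\,z_i$ to $\sqrt l\,z_i$.

After round $l$, the state differs from

$$\big(\sqrt{1-l\theta^2}\,o+\sqrt l\,\theta z_s\big)\otimes|0\rangle$$

by at most $2l\,2^{-\ell}\theta$. For polynomial $M$ and large $\ell$, this is at most $\theta$. Within a round, only a further component of norm $\theta$ leaves the product form. All states are therefore within $\varepsilon$ of rank-one tensors.

The circuit has $N=M(2g+3)$ gates. Choose a polynomial $M>16$ so large that $d^cN^{1/2-\xi}\varepsilon\le\sqrt M\theta/4$; this condition does not involve the value of $\varepsilon$. Then choose an inverse polynomial $\varepsilon$ with $\varepsilon\sqrt N\le d^{-c}$. Of the two computed entries at $z_0\otimes|0\rangle$ and $z_1\otimes|0\rangle$, the one with index $s$ has the larger modulus. This decides the language. $\square$

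**REMARK 2.** Lemma 4.2 also applies to the tensors considered in [19]. Let $X$ be a unit HT tensor whose nonzero singular values at the inner nodes are at least $\rho$. For operators $D_1$ on an inner node $\tau$ and $D_2$ on its complement, the identity $\mathbf X^{(\tau)}=\mathbf X^{(\tau)}(\mathbf X^{(\tau)})^+\mathbf X^{(\tau)}$ gives

$$\|D_1D_2X\|\le\rho^{-1}\|D_1X\|\,\|D_2X\|.$$

Take for $H$ the dimension tree, with empty blocks at the inner nodes. The proof of Lemma 4.2 uses only this inequality and the bounds on block dimensions and ranks. It goes through with $b=3$ and $r=\max(n,\rho^{-2})$, with $\kappa^2$ replaced by $\rho^{-1}$, and with $d$ replaced by $2d$.

Thus any procedure that finds a sufficiently accurate coarse tree can be combined with the truncation of Section 5.1 for these tensors as well. We have not proved that such a tree can be found in polynomial time for this class. Proposition 4.1 is the step that needs injective node tensors.

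## 7. Implementation and cost

We count arithmetic operations. Hermitian eigendecompositions are taken to be exact at cubic cost. Evaluating the coefficients $f_j$ and drawing a uniform random number count as single operations. Rounding errors are not analyzed, and we report no numerical experiments.

**7.1. Computing the tree.** An entry of $\mathbf G_I(Y)$ is the inner product of two slices of $Y$, and can be computed on the tree on which $Y$ is given. There are at most $(2d+1)^{2p}$ pairs to test in (4.1), and the matrices have size at most $r^2$. This yields $\Gamma$.

The number of edges of $\Gamma$ leaving a set is an integer-valued symmetric submodular function that vanishes on the empty set. For such a function on $d$ elements, with evaluation cost $c$, the algorithm of [16, Theorem 1.1] finds a branch-decomposition of width at most $w$, or reports that none exists, in time $2^{O(w^2)}c\,d^6\log d$. A branch-decomposition is an unrooted tree with leaves $1,\dots,d$ and inner degrees three. Placing a root on one of its edges gives a dimension tree of the same width.

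**7.2. Changing the tree.** The matrices in (5.2) involve tensors on two different trees. We estimate them by the sampling method of Van den Nest [22].

Let $f,g$ be unit tensors, and draw a multi-index $x$ with probability $|f(x)|^2$. Then $g(x)/f(x)$ has mean $\langle f,g\rangle$ and second absolute moment at most one. By Chebyshev's inequality, the average of $\lceil\zeta^{-2}\alpha_1^{-1}\rceil$ samples has error at most $\zeta$ with probability at least $1-\alpha_1$. For an HT tensor $f$, the index can be drawn one mode at a time, because its marginal probabilities are squared norms of slices.

The columns $u_i$ of $\widetilde{\mathbf U}_\tau$ are unit HT tensors, so this method gives the root coefficients $\langle u_i,Y\rangle$. For (5.2), note that $u_i^*\mathbf G_\tau(Y)u_j=\langle f,g\rangle$ with

$$f(x,x',y)=u_i(x)\,Y(x',y),\qquad g(x,x',y)=Y(x,y)\,u_j(x'),$$

where $x,x'$ are indices for $\tau$ and $y$ is an index for $\tau^c$. Both are unit tensors with computable entries, and $f$ is sampled by sampling $u_i$ and $Y$ independently.

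All matrices have size at most $q=\max(n,\lambda^{-4})$. Entrywise accuracy $\min(\lambda^2,\eta/2)/q$ therefore suffices, followed by taking the Hermitian part. Using fresh samples at each node and $\alpha_1=\alpha/(2dq^2)$, a union bound gives the probability and the cost claimed in Theorem 5.1.

**7.3. The time step.** Let $h=\bar t/N$, so that $hL\le1$; we may assume $L>0$. We sample the Dyson series of $\Phi_m$. A related sampling of the exponential series is used in [25].

Draw an integer $s$ from the Poisson distribution with mean one. Draw $s$ uniform times in $[t_{m-1},t_m]$ and sort them. For each of these times $t$, choose an index $j$ with probability $|f_j(t)|/L$ and form the factor

$$hL\,\frac{f_j(t)}{|f_j(t)|}\,O_j.$$

With the remaining probability, take the factor zero. Let $\Omega$ be $\exp(1)$ times the time-ordered product of the factors. Then $\mathbb E\,\Omega=\Phi_m$ and $\|\Omega\|_2\le3$. Moreover, $\Omega$ is a Kronecker product, so it does not increase the rank on any tree.

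Let $Z_m$ be the average of $M$ independent samples of $\Omega Y_{m-1}$. Its rank is at most $M$ times that of $Y_{m-1}$. For $\|Y_{m-1}\|\le2$,

$$\mathbb E\,\|Z_m-\Phi_mY_{m-1}\|^2\le36/M.$$

With $M=\lceil144N^3/(\alpha\eta^2)\rceil$, the error exceeds $\eta/(2N)$ with probability at most $\alpha/N$. This completes the proof of Theorem 5.3.

**REMARK 3.** The exponent $C_0$ in the smallness condition does not depend on $p$. For chains ($b=2$) and fixed $\kappa$ we have $w=16p^4$, so all exponents in the cost bounds are polynomial in $p$. For unknown, changing mode orders, blocks of polylogarithmic size can therefore be treated at quasi-polynomial cost, under the same condition involving $(dn^p)^{-C_0}$.
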